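# A Phase Transition for Learning Directed Diffusion Networks via Linear Moment Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Network inference asks for the edges of a hidden network, given only the times at which cascades reach its vertices. For the continuous-time independent cascade model with $n$ vertices and in-degree $d$, the standard guarantee is $O(d^3\log n)$ cascades under incoherence and eigenvalue conditions, and the optimal rate has remained open. In this paper, we determine that rate for delay laws whose hazard starts like $x^{k-1}$ with $0<k\le2$. This class includes the exponential, power-law and Rayleigh models. The rate has a phase transition: it is of order $d^{1/(1-k)}\log n$ for $k<1/2$, $d^2\log n/\log d$ for $k=1/2$, and $d^2\log n$ for $1/2<k\le2$. A linear program attains these rates on every directed network, with arbitrary out-degrees and an arbitrary seed distribution. It needs no incoherence, eigenvalue or correlation decay condition. An edge is recovered whenever its tail is infected early enough to reach its head with probability bounded below. Our lower bounds match for $n\ge d^2$.

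## 1 Introduction

Information, behavior and disease spread along networks that are often unobserved. What can be recorded is a collection of cascades, each listing when the vertices were infected. Recovering the network from such records is a basic structure learning problem (Gomez-Rodriguez et al., 2010; Netrapalli & Sanghavi, 2012). In the continuous-time independent cascade model of Gomez-Rodriguez et al. (2011), every directed edge transmits after an independent random delay. For the usual exponential, power-law and Rayleigh delays, the hazard of a vertex is linear in its incoming weights.

Linearity turns the problem into a high-dimensional regression, but the design is generated by the unknown network itself. A parent of a vertex tends to be infected at about the same time as its own parents, children and siblings, and any of these can be mistaken for it.

Daneshmand et al. (2014) handled this difficulty by assuming incoherence and eigenvalue bounds for the Hessian of the likelihood, and proved that $O(d^3\log n)$ cascades then suffice. Incoherence already fails for exponential delays on a directed path seeded at its first vertex. Abrahao et al. (2013) avoided such conditions for connected undirected graphs with exponential delays, using $O(d^9\log^2d\,\log n)$ cascades. Park & Honorio (2016) proved a lower bound of order $d\log n$ and asked for an optimal algorithm in continuous time.

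In this paper, we give such an algorithm and show that the optimal dependence on $d$ is governed by how the delay law begins. Our estimator imposes moment constraints that are linear in the weights entering a vertex $v$. One combination of the constraints correlates the infection of $v$ with the unpredictable part of the infection time of a candidate parent $u$. Over a short time, that part has almost no effect on any other vertex, so the combination isolates the edge $u\to v$. The combination depends on the unknown network, but it is used only in the analysis.

## 2 Proposed Method

### 2.1 Preliminary: Continuous-Time Cascades

Let $V$ be a set of $n$ vertices and let $d\ge2$ be an integer. A network is a matrix $A\in[0,1]^{V\times V}$ with zero diagonal and $\sum_zA_{zy}\le d$ for every $y$. Out-degrees are unrestricted. In each cascade, the edges $z\to y$ receive independent, possibly infinite, delays $\xi_{zy}$ with

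$$
\mathbb P(\xi_{zy}>t)=e^{-A_{zy}G(t)},\qquad G(t)=\int_0^tg(s)\,ds,\qquad g(t)=g_0(t-\ell). \tag{1}
$$

Here $\ell\ge0$ is a latency and $g_0$ vanishes on $[-\infty,0]$. We write $G_0(x)=G(\ell+x)$. A seed set is drawn from an arbitrary unknown distribution, independently of the delays. The infection time $T_z$ is the shortest-path distance from the seed set to $z$. We observe $m$ independent cascades up to a horizon $T\in[\ell+1,\infty]$. The learner knows $g$ and $d$.

We assume that $g$ has *onset exponent* $k>0$, meaning that for some $K\ge1$,

$$
g_0(x)\le K\min(x,1)^{k-1}\quad(x>0),\qquad g_0(x)\ge K^{-1}x^{k-1}\quad(0<x\le1). \tag{2}
$$

Values of $g$ beyond $T$ do not affect the data, so a growing hazard may be truncated there when $T<\infty$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $k$ and $K$.

An edge can influence the data only if its tail is infected early enough. We measure this by

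$$
p_{uv}=\mathbb P\bigl(T_u>0,\ T_u+\ell<\min(T_v,T-1)\bigr). \tag{3}
$$

The event in (3) is observable. Cascades seeded at $u$ alone are treated in Section 4.2.

Let $h=d^{-1/k}$, the time scale on which $d$ parents infect a vertex. The rate will be

$$
R_k(d)=\begin{cases}d^{1/(1-k)}&k<1/2,\\ d^2/\log d&k=1/2,\\ d^2&k>1/2.\end{cases}
$$

Direct integration gives

$$
\mathcal I:=\int_0^h\min\bigl(x^{k-1},hx^{2k-2}\bigr)dx=\int_0^1\min\Bigl(\frac{r^{k-1}}d,\frac{r^{2k-2}}{d^2}\Bigr)dr\asymp\frac1{R_k(d)}. \tag{4}
$$

Heuristically, $\mathcal I$ is the information carried by one extra parent against a background hazard $1/h$. The transition occurs where $g_0$ ceases to be square integrable at zero.

We next describe the hazard of a vertex $x$. Put $\phi_z(t)=g(t-T_z)$ and $Y_x(t)=\mathbf 1_{0<t\le T_x}$. Let $N_x$ be the unit mass at $T_x$ if $0<T_x<\infty$, and zero otherwise. Let $\mathcal G_x$ be generated by the seeds and the delays of all edges not entering $x$. Write $T^x_z$ for the infection times when the edges entering $x$ are deleted. Given $\mathcal G_x$, a non-seed $x$ is infected with hazard

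$$
\lambda_x(t)=\sum_zA_{zx}\,g(t-T_z^x).
$$

The two cascades agree before $T_x$, so $\lambda_xY_x=\sum_zA_{zx}\phi_zY_x$. Set $dM_x=dN_x-\lambda_xY_x\,dt$ and $\Lambda_x=\int\lambda_xY_x\,dt$. Then $\mathbb P(\Lambda_x>r)\le e^{-r}$. For every $\mathcal G_x$-measurable function $H\ge0$ and every event $\mathcal E$,

$$
\mathbb E\int H\,dN_x=\mathbb E\int H\lambda_xY_x\,dt,\qquad
\mathbb E[\Lambda_x\mathbf 1_{\mathcal E}]\le\mathbb P(\mathcal E)\log\frac e{\mathbb P(\mathcal E)}. \tag{5}
$$

Let $\hat{\mathbb E}$ denote the average over the $m$ cascades. Fix $\delta\in(0,1)$ and put $\zeta=\log(12n^3/\delta)/m$. Each of the following two statements fails with probability at most $2e^{-m\zeta}$. First, if $H$ is $\mathcal G_x$-measurable, $\gamma>0$ and $0\le\gamma H\le1/2$, then

$$
\Bigl|\hat{\mathbb E}\int H\,dM_x\Bigr|\le\gamma\,\hat{\mathbb E}\int H^2dN_x+\zeta/\gamma. \tag{6}
$$

Second, if $0\le X\le\bar x$ is a function of one cascade's seeds and delays, then

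$$
\hat{\mathbb E}X\le2\mathbb EX+\bar x\zeta,\qquad \mathbb EX\le2\hat{\mathbb E}X+2\bar x\zeta. \tag{7}
$$

Statement (7) is the Chernoff bound. For (6), note that $\exp(\int\log(1\pm\gamma H)\,dN_x\mp\gamma\int H\lambda_xY_x\,dt)$ is a likelihood ratio, so its mean is at most one. Multiply over cascades, apply Markov's inequality, and use $\log(1+r)\ge r-r^2$ for $r\ge-1/2$.

### 2.2 Construction of the Estimator

Fix an accuracy $\varepsilon\in(0,1)$ and a level $p\in(0,1]$. Put $L=\log(e/p)$ and $\beta=c\varepsilon$ with $c$ sufficiently small. The estimator uses an interval $\mathcal S=(s_0,T-1-\ell)$ and a window function $\psi$ that vanishes outside $(0,b]$. With $I=\int\psi(x)g_0(x)\,dx$, the parameters are as follows.

| Regime | $s_0$ | $b$ | $\psi(x)$ on $(0,b]$ | $\Upsilon$ |
|---|---|---|---|---|
| $k\le1/2$ | $(kp/(4K))^{1/k}h$ | $\beta^{1/k}h$ | $\min(1,hx^{k-1})$ | $p^{-1/k}I$ |
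| $1/2<k\le1$ | $0$ | $\beta^{1/k}h$ | $1$ | $1$ |
| $k>1$ | $0$ | $\beta h/L$ | $1$ | $L\,d^{(1-2/k)_+}$ |

We set $\gamma=\beta I/\Upsilon$ and $\bar G=G_0(b)$. In every regime, $I\le\bar G\le C\beta/d$.

For an ordered pair $u\ne v$, define the *instruments*

$$
Z_u(t)=\int_{\mathcal S}\psi(t-\ell-s)\,dN_u(s),\qquad
Z_y(t)=\int_{\mathcal S}\psi(t-\ell-s)\phi_y(s)Y_u(s)\,ds\quad(y\ne u).
$$

They depend only on infections before $t$, and they vanish after the horizon. The quantities

$$
B_y=\int Z_y\,dN_v,\qquad \Gamma_{yz}=\int Z_y\phi_zY_v\,dt
$$

are therefore observable. Put $\gamma_u=\gamma$ and $\gamma_y=\gamma d$ for $y\ne u$, and define the tolerances $r_y=\gamma_y\hat{\mathbb E}B_y^2+\zeta/\gamma_y$. We solve the following linear program in $a=(a_z)_{z\ne v}$:

$$
\begin{aligned}
\text{minimize}\quad&\sum_za_z\,\hat{\mathbb E}\Gamma_{uz}^2\\
\text{subject to}\quad&a\ge0,\quad\sum_za_z\le d,\quad
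\Bigl|\hat{\mathbb E}B_y-\sum_za_z\hat{\mathbb E}\Gamma_{yz}\Bigr|\le r_y\quad(y\in V).
\end{aligned} \tag{8}
$$

The estimate is $\hat A_{uv}=\hat a_u$ for any solution $\hat a$, and zero if (8) is infeasible. If $T=\infty$, a coefficient $\Gamma_{yz}$ may be infinite. This forces $a_z=0$, with the convention $0\cdot\infty=0$.

### 2.3 A Recovery Theorem without Incoherence

Theorem 1 gives a guarantee for each pair separately. It applies even when other weights entering $v$ are not identifiable.

**Theorem 1.** *Assume (2), with $\ell=0$ if $k\le1/2$. Let*

$$
\chi_k(p)=\begin{cases}p^{-1-1/k}&k\le1/2,\\ p^{-1}&1/2<k\le1,\\ p^{-1}\log^{2k+1}(e/p)&k>1.\end{cases}
$$

*There is a constant $C_\varepsilon$, depending only on $k,K,\varepsilon$, with the following property. For every network and seed distribution, if*

$$
m\ge C_\varepsilon\,\chi_k(p)\,d^{(1-2/k)_+}R_k(d)\log(n/\delta), \tag{9}
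$$

*then with probability at least $1-\delta$, every pair with $p_{uv}\ge p$ satisfies $|\hat A_{uv}-A_{uv}|\le\varepsilon$.*

The factor $d^{(1-2/k)_+}$ equals one for $k\le2$. To prove the theorem, fix a pair with $p_{uv}\ge p$ and define

$$
\mathcal E=\{T_u\in\mathcal S,\ T_u+\ell<T_v\},\qquad \pi=\mathbb P(\mathcal E),
$$

$$
D_z=\Gamma_{uz}-\sum_yA_{yu}\Gamma_{yz},\qquad
Q=B_u^2+d\sum_yA_{yu}B_y^2+d\sum_zA_{zv}\Gamma_{uz}^2.
$$

The vector $(D_z)$ is a combination of the rows of $\Gamma$. Proposition 2 shows that it singles out the coordinate $u$. Its proof is in Appendix B.

**Proposition 2.** *With probability at least $1-8ne^{-m\zeta}$,*

$$
\hat{\mathbb E}D_u\ge(\tfrac12-C\beta)I\pi-C\zeta, \tag{10}
$$

*and, for every $z\notin\{u,v\}$,*

$$
|\hat{\mathbb E}D_z|\le C\Bigl(\gamma d\,\hat{\mathbb E}\Gamma_{uz}^2+\bar G\bigl(I\pi+\hat{\mathbb E}\Gamma_{uz}\bigr)+\frac\zeta{\gamma d}\Bigr). \tag{11}
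$$

Proposition 3 controls the noise. Its proof is in Appendix C.

**Proposition 3.** *Under the assumptions of Theorem 1,*

$$
\pi\ge p/2,\qquad \bar G\,\mathbb EB_u\le C\beta I\pi,\qquad \mathbb EQ\le C\Upsilon\pi.
$$

*Proof of Theorem 1.* We have $B_y-\sum_zA_{zv}\Gamma_{yz}=\int Z_y\,dM_v$. Up to time $T_v$, each $Z_y$ agrees with a $\mathcal G_v$-measurable function, and $\gamma_yZ_y\le1/2$ by (A3) in Appendix A. By (6), the true column $A_{\cdot v}$ is feasible for (8), except with probability $2ne^{-m\zeta}$.

Subtract the constraints for $\hat a$ and $A_{\cdot v}$. Combine the results with coefficient $1$ for $y=u$ and $-A_{yu}$ otherwise. This gives

$$
|\hat a_u-A_{uv}|\,|\hat{\mathbb E}D_u|
\le2\Bigl(r_u+\sum_yA_{yu}r_y\Bigr)+\sum_{z\ne u,v}(\hat a_z+A_{zv})\,|\hat{\mathbb E}D_z|. \tag{12}
$$

The first term on the right is at most $2\gamma\hat{\mathbb E}Q+4\zeta/\gamma$. For both $a=\hat a$ and $a=A_{\cdot v}$,

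$$
\sum_za_z\le d,\qquad d\sum_za_z\hat{\mathbb E}\Gamma_{uz}^2\le\hat{\mathbb E}Q,\qquad
\sum_za_z\hat{\mathbb E}\Gamma_{uz}\le2\hat{\mathbb E}B_u+\zeta/\gamma.
$$

The second inequality uses the optimality of $\hat a$, and the third uses the constraint for $y=u$. By (11), the right side of (12) is at most

$$
C\bigl(\gamma\hat{\mathbb E}Q+\bar G\,\hat{\mathbb E}B_u+d\bar GI\pi+\zeta/\gamma\bigr).
$$

We have $B_u\le1$, and (A3) gives $Q\le\gamma^{-2}$. Applying (7) to these two variables and then Proposition 3, we obtain

$$
|\hat a_u-A_{uv}|\,|\hat{\mathbb E}D_u|\le C(\beta I\pi+\zeta/\gamma).
$$

Suppose that $\zeta\le\beta\gamma I\pi$. Then (10) gives $\hat{\mathbb E}D_u\ge I\pi/4$, so the error is at most $C\beta\le\varepsilon$. Since $\pi\ge p/2$, the condition on $\zeta$ holds when

$$
m\ge\frac{2\Upsilon}{\beta^2I^2p}\log\frac{12n^3}\delta. \tag{13}
$$

For $1/2<k\le1$ we have $I\asymp\beta/d$, and for $k>1$ we have $I\asymp(\beta/L)^k/d$. For $k\le1/2$, the first integrand in (4) is decreasing, so $I\ge c\beta^{1/k}\mathcal I$. In each case (9) implies (13). The failure probability for one pair is at most $12ne^{-m\zeta}=\delta/n^2$, and a union bound finishes the argument. ∎

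### 2.4 Complexity Analysis

Each program (8) has $n-1$ variables and $O(n)$ constraints. Its coefficients require $O(mn^2)$ integrals of known functions in at most two variables. Counting each integral as one operation, the whole estimator takes $O(mn^4)$ operations and at most $n^2$ linear programs. It performs no search over parent sets, so the exponent of its running time does not depend on $d$.

## 3 Related Work

The closest work is that of Daneshmand et al. (2014), who study $\ell_1$-regularized maximum likelihood. They need $O(d^3\log n)$ cascades when the population Hessian satisfies their incoherence and eigenvalue conditions, and $O(d^2\log n)$ when the sample Hessian is assumed to satisfy them too. Their constants depend on those conditions. Their framework allows more general parametrizations, but their three running examples all have the form (1). For those examples, Theorem 1 removes the Hessian conditions and attains the optimal order.

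For undirected graphs with exponential delays, Abrahao et al. (2013) prove the upper bound quoted in Section 1. They also show that detecting a missing edge in a clique requires $\Omega(d^2/\log^2d)$ cascades. They leave other delay laws aside. In discrete time, Netrapalli & Sanghavi (2012) obtain $O(d^2\log n)$ under correlation decay, and Pouget-Abadie & Horel (2015) obtain $O(d\log n)$ under a restricted eigenvalue condition. Other work treats unknown delay laws (Du et al., 2012), noisy times (Hoffmann & Caramanis, 2019), and the detection of hubs or dense subgraphs from few cascades (Mossel & Sridhar, 2024; Dreveton et al., 2026).

Several of our ingredients are established tools. Linear estimating equations for additive hazards appear in Lin & Ying (1994). Program (8) is a weighted Dantzig selector (Candès & Tao, 2007). That method was applied to additive hazards by Martinussen & Scheike (2009) and extended to instrumental variables by Gautier & Tsybakov (2011). Our data-dependent tolerances follow work on least squares contrasts for counting processes (Gaïffas & Guilloux, 2012; Hansen et al., 2015). Christgau et al. (2023) test local independence by integrating a residual of one process against the compensated counts of another. Short time windows are used to isolate direct interactions in Glauber dynamics (Bresler et al., 2018; Gaitonde et al., 2025). Our contribution is a choice of instruments that isolates an edge on every cascade network, together with the sharp rates that follow.

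## 4 Optimality and Exact Recovery

### 4.1 A Matching Lower Bound

Theorem 4 applies to every estimator, whatever its running time. Its proof is in Appendix D.

**Theorem 4.** *Assume (2), and let $T\ge2\ell+2$, $n\ge20d$ and $p\le c$. Suppose that, for every network and seed distribution, an estimator has error below $1/2$ on all pairs with $p_{uv}\ge p$, with probability at least $2/3$. Then*

$$
m\ge c\,p^{-1}R_k(d)\log(n/d).
$$

*This holds even for acyclic networks with weights in $\{0,1\}$ and a known seed distribution.*

For fixed $p\le c$, fixed $\varepsilon<1/2$ and $n\ge\max(d^2,20d)$, Theorems 1 and 4 give the following minimax rates. The cases with $k>1$ use a fixed finite horizon.

| Delay law | $g(t)$ | Number of cascades |
|---|---|---|
| Exponential | $1$ | $\Theta(d^2\log n)$ |
| Power law | $t^{-1}\mathbf 1_{t>\ell}$, with $\ell>0$ | $\Theta(d^2\log n)$ |
| Rayleigh | $t$ | $\Theta(d^2\log n)$ |
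| Weibull, $1/2<k\le2$ | $kt^{k-1}$ | $\Theta(d^2\log n)$ |
| Weibull, $k=1/2$ | $kt^{k-1}$ | $\Theta(d^2\log n/\log d)$ |
| Weibull, $k<1/2$ | $kt^{k-1}$ | $\Theta(d^{1/(1-k)}\log n)$ |

For $1/2<k\le1$, which covers the first two rows, the rate $\Theta(p^{-1}d^2\log n)$ is also sharp in $p$.

### 4.2 Exact Recovery

Cascades with a single seed also reveal the edges leaving that seed. Let $\bar p_{uv}=p_{uv}+\mathbb P(\text{the seed set is }\{u\})$.

**Corollary 5.** *In the setting of Theorem 1, suppose that all nonzero weights are at least a known $\alpha>0$. If (9) holds with a constant depending on $k,K,\alpha$, a polynomial-time algorithm returns, with probability at least $1-\delta$, no false edge and every edge with $\bar p_{uv}\ge p$.*

*Proof.* For each pair, compute the frequencies of the two events defining $\bar p_{uv}$. By the Chernoff bound, except with probability $\delta/3$, every such event of probability at least $p/2$ has frequency at least $p/3$, and every one of frequency at least $p/3$ has probability at least $p/4$.

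If the first frequency reaches $p/3$, use Theorem 1 with level $p/4$, accuracy $\alpha/3$ and failure probability $\delta/3$. Otherwise, if the second reaches $p/3$, use the cascades seeded at $\{u\}$. Choose $x\le1$ with $dG_0(x)=c\alpha$. In those cascades, the path count (A4) gives

$$
1-e^{-A_{uv}G_0(x)}\le\mathbb P(T_v\le\ell+x)\le A_{uv}G_0(x)+2dG_0(x)^2.
$$

Since $R_k(d)\ge d$, their number exceeds a large multiple of $\alpha^{-3}d\log(n/\delta)$. By Bernstein's inequality, the frequency of $\{T_v\le\ell+x\}$ divided by $G_0(x)$ is within $\alpha/3$ of $A_{uv}$ for all such pairs, except with probability $\delta/3$. Report the pairs that received an estimate above $\alpha/2$. ∎

For example, take a connected undirected network with one seed per cascade, $\ell=0$, $T=\infty$ and almost surely finite delays on its edges. Then $\bar p_{uv}+\bar p_{vu}=1$. For $k\le2$, the whole graph is therefore recovered from $O(R_k(d)\log n)$ cascades.

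## 5 Conclusion

We determined how the sample complexity of learning a directed diffusion network depends on its size and in-degree, for onset exponents up to two. A linear program attains the optimal rate with no condition on the correlations between candidate parents. The degree exponent is two when the hazard is square integrable at its onset, and it decreases toward one as the hazard becomes more singular.

*Limitations:* For $k>2$, a gap remains between our lower bound $d^2\log(n/d)$ and our upper bound $d^{3-2/k}\log n$. For $k\le1/2$, the upper bound assumes zero latency, and its dependence on $p$ does not match the lower bound. We did not optimize the dependence on $\varepsilon$. The lower bound uses several simultaneous seeds, so it does not exclude better rates for single-seed cascades. The method also assumes a known hazard shape and exact infection times.

## A Elementary Estimates

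**Hazards.** By (2), $G_0(x)\asymp x^k$ for $0<x\le1$. If $k\le1$, the upper bound in (2) is nonincreasing, so

$$
G_0(a+x)-G_0(a)\le Cx^k\qquad(a\in\mathbb R,\ 0<x\le1). \tag{A1}
$$

If $k>1$ and $b\le h$, then for every real $a$,

$$
\bigl(G_0(a)-G_0(a-b)\bigr)^2\le Cb^{\min(k,2)}G_0(a),\qquad
G_0(a+b)-G_0(a)\le C\frac bh\Bigl(G_0(a)+\frac1d\Bigr). \tag{A2}
$$

For the first inequality, take $a>0$. The increment is at most $K\min(a,b)\min(a,1)^{k-1}$, while $G_0(a)\ge c\min(a,1)^k$. For the second, the increment is at most $Cbh^{k-1}$ if $a\le h$, and at most $Cb\min(a,1)^{k-1}$ otherwise.

Let $\omega=\sup_{a,\pm}\int\psi(x)g_0(a\pm x)\,dx$. It bounds $I$, every $\Gamma_{uz}$, and every $Z_y$ with $y\ne u$. The function $\psi$ is a mixture of indicators $\mathbf 1_{(0,x]}$, so (A1) gives $\omega\le CI$ for $k\le1$. For $k>1$, we have $\omega\le K$ and $\gamma d\le\beta dI$. For small $\beta$, it follows that

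$$
d\bar G\le\tfrac12,\qquad\gamma\le\tfrac12,\qquad\gamma d\omega\le\tfrac14. \tag{A3}
$$

**Paths.** The in-degree bound and $A_{yz}\le1$ imply

$$
\sum_y(A^j)_{yz}\le d^j,\qquad(A^j)_{yz}\le d^{j-1}\qquad(j\ge1). \tag{A4}
$$

Also, $\mathbb P(\xi_{yz}\le\ell+x)\le A_{yz}G_0(x)$. If $dG_0(x)\le1/2$ and $z\ne u$, a union bound over paths gives

$$
\mathbb P(\text{some path from }u\text{ to }z\text{ has all delays at most }\ell+x)\le2G_0(x). \tag{A5}
$$

**Hazard within a window.** Define

$$
q_u=\mathbb E\Bigl[\mathbf 1_{\mathcal E}\int_{T_u}^{T_u+b}\lambda_u\,dt\Bigr],\qquad
q_v=\mathbb E\Bigl[\mathbf 1_{\mathcal E}\int_{T_u+\ell}^{T_u+\ell+b}\lambda_v\,dt\Bigr].
$$

For $k\le1$, both integrals are at most $Cdb^k=C\beta$ by (A1). For $k>1$, (A2) bounds them by $C(\beta/L)(\Lambda_u+1)$ and $C(\beta/L)(\Lambda_v+1)$ on $\mathcal E$. In that case $\pi=p_{uv}\ge p$, so (5) gives $\mathbb E[\Lambda_x\mathbf 1_{\mathcal E}]\le L\pi$. Hence, in all regimes,

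$$
q_u,\ q_v\le C\beta\pi,\qquad\mathbb P(\mathcal E,\ T_v\le T_u+\ell+b)\le q_v. \tag{A6}
$$

The last inequality follows by conditioning on $\mathcal G_v$, since $T_u=T_u^v$ on $\mathcal E$.

## B Proof of Proposition 2

All terms below vanish when $u$ is a seed, so we work on the complementary event. By Fubini's theorem,

$$
D_z=\int_{\mathcal S}W_z\,dM_u,\qquad W_z(s)=\int\psi(t-\ell-s)\phi_z(t)Y_v(t)\,dt.
$$

The integrand looks into the future, so $D_z$ need not have mean zero. We compare it with the cascade in which $u$ is never infected.

Write $T'_z=T_z^u$, and let $\phi'_z,Y'_v,W'_z$ be the corresponding quantities. They are $\mathcal G_u$-measurable. Let $\mathcal E(s)=\{s+\ell<T_v'\}$. Every delay exceeds $\ell$, so $\mathcal E=\{T_u\in\mathcal S\}\cap\mathcal E(T_u)$. Since $\psi$ is nonincreasing on $(0,\infty)$,

$$
\int\psi(t-\ell-s)g(t-t_0)\,dt\le I\qquad\text{whenever }t_0\ge s. \tag{B1}
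$$

**Comparison of the two cascades.** Let $\mathcal F_z(s)$ be the event that some path from $u$ to $z$ has all delays at most $\ell+b$ and visits only vertices $y$ with $T_y'>s$. This event is $\mathcal G_u$-measurable. If $s\le T_u$, $T_z<T'_z$ and $T_z\le s+\ell+b$, then $\mathcal F_z(s)$ holds, because the infection path of $z$ passes through $u$.

We claim that for $z\notin\{u,v\}$ and $s\le T_u$,

$$
|W_z(s)-W'_z(s)|\le\rho_z(s):=I\,\mathbf 1_{\mathcal E(s)\cap\mathcal F_z(s)}+W'_z(s)\,\mathbf 1_{\mathcal F_v(s)}. \tag{B2}
$$

To see this, write

$$
\phi_zY_v-\phi'_zY'_v=(\phi_z-\phi'_z)Y_v+\phi'_z(Y_v-Y'_v).
$$

The first term contributes only if $\mathcal E(s)$ holds, $T_z<T_z'$ and $T_z\le s+b$. Then $\mathcal F_z(s)$ holds and both infection times of $z$ exceed $s$, so (B1) bounds the contribution by $I$. The second term contributes only if $T_v<T'_v$ and $T_v\le s+\ell+b$. Then $\mathcal F_v(s)$ holds, and the contribution is at most $W'_z(s)$.

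**Mean of the remainder.** Put $\bar\rho_z=\int_{\mathcal S}\rho_z\,dN_u$ and $\bar W_z=\int_{\mathcal S}W'_z\,dN_u$. By (B2),

$$
\bar W_z\le\Gamma_{uz}+\bar\rho_z. \tag{B3}
$$

On $\{T_u\in\mathcal S\}$, let $U=\{y:T'_y\le T_u\}$. Condition on the seeds, on $U$, and on the delays of all edges with tail in $U$. For each fixed set $U_0$, the event $\{T_u\in\mathcal S,\ U=U_0\}$ depends only on the seeds and the edges with tail in $U_0$. The remaining delays are therefore still independent with their original laws. The conditioning determines $T_u$. It also determines $\mathcal E$, since no vertex outside $U$ can transmit by time $T_u+\ell$.

By (A5), each of $\mathcal F_z(T_u)$ and $\mathcal F_v(T_u)$ has conditional probability at most $2\bar G$. If $z\notin U$, then $W'_z(T_u)\le I\mathbf 1_{\mathcal E}$ by (B1). If $z\in U$, then $\phi'_z$ is fixed, so $W_z'(T_u)$ is nondecreasing in the remaining delays. The indicator of $\mathcal F_v(T_u)$ is nonincreasing in them. By the inequality of Harris (1960), a bounded nondecreasing function and a bounded nonincreasing function of independent variables have nonpositive covariance. Combining the two cases gives

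$$
\mathbb E\bar\rho_z\le2\bar G\,(2I\pi+\mathbb E\bar W_z).
$$

Using (B3) and $2\bar G\le1/2$, we obtain

$$
\mathbb E\bar\rho_z\le4\bar G\,(2I\pi+\mathbb E\Gamma_{uz}). \tag{B4}
$$

**Proof of (11).** We have $W'_z\le\omega$ and $\rho_z\le2\omega$. By (A3), inequality (6) applies to both functions, restricted to $\mathcal S$, with parameter $\gamma d$. Together with (B3), it yields

$$
\Bigl|\hat{\mathbb E}\int_{\mathcal S}W'_z\,dM_u\Bigr|\le2\gamma d\,\hat{\mathbb E}\Gamma_{uz}^2+\hat{\mathbb E}\bar\rho_z+\frac\zeta{\gamma d},\qquad
\hat{\mathbb E}\int_{\mathcal S}\rho_z\lambda_uY_u\,ds\le2\hat{\mathbb E}\bar\rho_z+\frac\zeta{\gamma d}.
$$

By (B2), it follows that

$$
|\hat{\mathbb E}D_z|\le2\gamma d\,\hat{\mathbb E}\Gamma_{uz}^2+4\hat{\mathbb E}\bar\rho_z+\frac{2\zeta}{\gamma d}.
$$

Now apply (7) to $\bar\rho_z$, then (B4), and then (7) to $\Gamma_{uz}$. Both variables are at most $1/(2\gamma d)$, which gives (11).

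**Proof of (10).** We have $0\le\Gamma_{uu}\le I$, and $\Gamma_{uu}=I$ on $\mathcal E\cap\{T_v>T_u+\ell+b\}$. By (A6), $\mathbb E\Gamma_{uu}\ge I(\pi-q_v)$. By (B1),

$$
D_u\ge\Gamma_{uu}-IJ,\qquad J=\int_{\mathcal S}\mathbf 1_{\mathcal E(s)}\mathbf 1_{s\le T_u\le s+b}\,\lambda_u(s)\,ds.
$$

Given $\mathcal G_u$, the probability of $\{s\le T_u\le s+b\}$ is at most $\mathbb E[Y_u(s)\mid\mathcal G_u]\int_s^{s+b}\lambda_u$. Hence $\mathbb EJ\le q_u$ by (5). Also, $IJ\le CdI\le C$. Applying (7) to $\Gamma_{uu}$ and $IJ$ gives

$$
\hat{\mathbb E}D_u\ge\tfrac12I(\pi-q_v)-2Iq_u-C\zeta,
$$

and (10) follows from (A6). We used (6) and (7) at most $4n$ times in total. ∎

## C Proof of Proposition 3

We keep the notation of Appendix B. By (5),

$$
\mathbb E\int_{\mathcal S}\mathbf 1_{\mathcal E(s)}\lambda_uY_u\,ds=\pi. \tag{C1}
$$

### C.1 The case $k>1/2$

Here $\pi=p_{uv}\ge p$ and $I=\bar G$. The variable $B_u$ is the indicator of $\mathcal E\cap\{T_v\le T_u+\ell+b\}$. Thus $\mathbb EB_u^2=\mathbb EB_u\le C\beta\pi$ by (A6), which gives the second claim.

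Suppose that $k\le1$. Then $d\omega\le C$, $B_y\le\omega$ for $y\ne u$, and $\Gamma_{uz}\le\omega\mathbf 1_{\mathcal E}$. Moreover, $\sum_yA_{yu}B_y$ is at most the integral in (C1). Therefore $\mathbb EQ\le C\pi$.

Suppose that $k>1$, and put $\sigma=\min(T_u,T_v-\ell,\sup\mathcal S)$. For $y\ne u$, a nonzero $B_y$ is the integral of $\phi_y$ over a subset of $[\sigma-b,\sigma]$. On $\mathcal E$, the variable $\Gamma_{uz}$ is the integral of $\phi_z$ over an interval of length at most $b$ that ends no later than $T_v$. The first inequality in (A2) gives

$$
\sum_yA_{yu}B_y^2\le Cb^{\min(k,2)}\int_{\mathcal S}\mathbf 1_{\mathcal E(s)}\lambda_uY_u\,ds,\qquad
\sum_zA_{zv}\Gamma_{uz}^2\le Cb^{\min(k,2)}\Lambda_v\mathbf 1_{\mathcal E}.
$$

Since $db^{\min(k,2)}\le d^{(1-2/k)_+}$, equations (5) and (C1) yield $\mathbb EQ\le C\Upsilon\pi$.

### C.2 The case $k\le1/2$

Now $\ell=0$ and $\theta:=dG_0(s_0)\le p/4$. By (A4),

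$$
\mathbb P(0<T_u\le s_0)\le\sum_{j\ge1}\theta^j\le p/2,
$$

so $\pi\ge p/2$. By (5), $\mathbb EB_u=\sum_zA_{zv}\mathbb E\Gamma_{uz}\le d\omega\pi\le CdI\pi$. Together with $d\bar G\le C\beta$, this gives the second claim.

To bound $\mathbb EQ$, we show that near-simultaneous infections are rare after the initial burst from the seeds.

**Lemma 6.** *Let $\mu=Kds_0^{k-1}$. For $0<x\le1$,*

$$
\mathbb P(s_0<T_u<T_v\le T_u+x)\le C(\mu x+x^k).
$$

*Proof.* Call an edge *short* if its delay is at most $s_0$, and *long* otherwise. Let $\mathcal K$ record the seeds, the set of short edges and their delays. Let $n_z$ count the vertices joined to $z$ by a directed path of short edges, including $z$ itself. The backward exploration from $z$ is dominated by a Galton–Watson process with Poisson$(\theta)$ offspring. Since $\theta\le1/4$, we have $\mathbb En_z^2\le C$.

Infection paths are almost surely unique and form a forest. Define the *root* of an infected vertex by following its path backward along short edges as far as possible. A root is either a seed or is infected through a long edge. Given the identity of the root, the travel time from it to the vertex is determined by $\mathcal K$. There are three cases.

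*The roots of $u$ and $v$ are distinct and are not both seeds.* Given $\mathcal K$, there are at most $n_un_v$ possible pairs of roots. Fix a pair and the order of its two infections. The later root is infected through a long edge. Condition further on all delays of edges not entering it. This fixes the time of the earlier root, so the first long-edge arrival at the later root must fall in a fixed interval of length $x$. By (2), that arrival has hazard at most $\mu$. This case has probability at most $2\mu x\,\mathbb E[n_un_v]\le C\mu x$.

*The roots are distinct seeds.* The two infection paths are disjoint and consist of short edges. By (A4), the expected number of nonempty short paths ending at $u$ is at most one. Fix such a path and its length, which must exceed $s_0$. A disjoint path to $v$ with $j$ edges must then have length in a fixed interval of length $x$ lying above $s_0$. One of its edges has delay greater than $s_0/j$. Integrating over that delay last and using (A4), we bound the probability of this case by

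$$
\sum_{j\ge1}j\,d^jG_0(s_0)^{j-1}K(s_0/j)^{k-1}x\le\mu x\sum_{j\ge1}j^2\theta^{j-1}\le C\mu x.
$$

*The roots coincide.* Let $y$ be the last common vertex of the two infection paths. There are edge-disjoint short paths from $y$ to $u$ and to $v$, with $i\ge0$ and $j\ge1$ edges respectively. Given the other delays on these paths, the first delay on the path to $v$ must lie in an interval of length $x$. By (A1) and (A4), this case has probability at most

$$
Cx^k\sum_{i\ge0}\sum_{j\ge1}\sum_y(A^i)_{yu}(A^j)_{yv}\,G_0(s_0)^{i+j-1}
\le Cx^k\sum_{i\ge0}\sum_{j\ge1}\theta^{i+j-1}\le Cx^k.
$$

Adding the three bounds proves the lemma. ∎

The function $\psi^2$ is a mixture of indicators $\mathbf 1_{(0,x]}$. We also have $\mu\le Cp^{1-1/k}/h$ and $\psi(x)/h\le x^{k-1}$. Lemma 6 therefore gives

$$
\mathbb EB_u^2\le C\int_0^b\psi(x)^2(\mu+x^{k-1})\,dx\le Cp^{1-1/k}I. \tag{C2}
$$

For the other two terms of $Q$, use the Cauchy–Schwarz inequality, (A1) and $db^k\le1$. They give

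$$
d\sum_zA_{zv}\mathbb E\Gamma_{uz}^2\le C\,\mathbb E\int Z_u^2\lambda_vY_v\,dt=C\,\mathbb EB_u^2,
$$

$$
d\sum_yA_{yu}\mathbb EB_y^2\le C\,\mathbb E\int_{\mathcal S}\psi(T_v-s)^2\lambda_uY_u\,ds.
$$

Let $\Delta>0$ be the shortest-path distance from $u$ to $v$, so that $T_v=\min(T'_v,T_u+\Delta)$. For $s\le T_u$,

$$
\psi(T_v-s)^2\le\psi(T'_v-s)^2+\psi(\Delta)^2.
$$

The right side is $\mathcal G_u$-measurable. By (5), the last expectation is at most

$$
\mathbb E\bigl[\mathbf 1_{T_u\in\mathcal S}\,\psi(T'_v-T_u)^2\bigr]+\mathbb E\psi(\Delta)^2.
$$

The first term is at most $\mathbb EB_u^2$, because $T_u<T_v\le T'_v$ whenever $T_u<T_v'$. The second is at most $2I$ by (A5). With (C2) and $\pi\ge p/2$, we conclude that $\mathbb EQ\le Cp^{1-1/k}I\le C\Upsilon\pi$. ∎

## D Proof of Theorem 4

**Construction.** A gadget has $d$ top vertices, $d$ middle vertices and one bottom vertex $v$. Every top vertex has a unit-weight edge to every middle vertex. One middle vertex is called $u$. The other $d-1$ have unit-weight edges to $v$, and $A_{uv}\in\{0,1\}$ is unknown. The gadget is *active* if all its top vertices are seeded.

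In an active gadget, write the middle infection times as $\ell+hX_i$, and write $T_v=2\ell+hX$. On the range $0<x\le1/h$, a single edge has rescaled hazard $hg_0(hx)\asymp x^{k-1}/d$. The $X_i$ are independent, with hazard of order $x^{k-1}$ on that range.

Choose a constant $x_0\in(0,1)$ with $Kx_0^k/k\le1/2$. With probability at least $1/2$, none of the $d-1$ known edges into $v$ has delay at most $\ell+hx_0$. Independently, $X_u\le x_0$ with probability at least a constant. Since $T\ge2\ell+2$, the event in (3) has probability at least a constant $c_1$ in an active gadget, under either hypothesis.

Take $n_0=\lfloor n/(2d+1)\rfloor$ disjoint gadgets and leave the remaining vertices isolated. In each cascade, activate each gadget independently with probability $p/c_1\le1/2$, and seed nothing else. Every unknown pair then has $p_{uv}\ge p$.

**Information in an active gadget.** Let $\mathsf H^2=1-\int\sqrt{dP_0\,dP_1}$ be the squared Hellinger distance between the two hypotheses. We show that $\mathsf H^2\le C\mathcal I$, even with an infinite horizon.

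The middle layer has the same law under both hypotheses. Given it, $X$ has hazard $\lambda$ or $\lambda+\varphi$, where $\varphi(x)=hg_0(h(x-X_u))$ is independent of $\lambda$. Let $\Lambda$ and $\Phi$ be the integrals of $\lambda$ and $\varphi$ from zero. Then

$$
\mathsf H^2=\tfrac12\,\mathbb E\int_0^\infty\bigl(\sqrt{\lambda+\varphi}-\sqrt\lambda\bigr)^2e^{-\Lambda-\Phi/2}dx
\le\mathbb E\int_0^{1/h}\frac{\varphi^2}{\lambda+\varphi}\,e^{-\Lambda}dx+\mathbb Ee^{-\Lambda(1/h)}, \tag{D1}
$$

with $0/0=0$.

Fix $x\le1/h$ and put $\kappa=\min(x,1)^k$. By the Chernoff bound, except with probability $e^{-cd\kappa}$, at least $cd\kappa$ of the known parents have $X_i\le x/2$. On this good event,

$$
\lambda(x)\ge c\kappa x^{k-1},\qquad\Lambda(x)\ge c\kappa x^k.
$$

In particular, the last term of (D1) is at most $2e^{-cd}$. The density of $X_u$ at $y\le1/h$ is at most $Ky^{k-1}$, so $\mathbb E\varphi(x)\le Cx^{2k-1}/d$. The exceptional events therefore contribute at most

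$$
\frac Cd\int_0^{1/h}x^{2k-1}e^{-cd\kappa}dx\le C(d^{-3}+de^{-cd})\le Cd^{-2}.
$$

The good events contribute at most

$$
C\int_0^\infty e^{-c\kappa x^k}\int_0^xy^{k-1}\min\Bigl(\frac{(x-y)^{k-1}}d,\frac{(x-y)^{2k-2}}{d^2\kappa x^{k-1}}\Bigr)dy\,dx. \tag{D2}
$$

If $k>1/2$, the second entry of the minimum bounds the inner integral by $Cx^{2k-1}/(d^2\kappa)$. If $k\le1/2$, the same bound holds for the part $y\le x/2$. On the remaining part, substitute $r=x-y$ and use (4) to obtain

$$
C\int_0^x\min\Bigl(\frac{x^{k-1}r^{k-1}}d,\frac{r^{2k-2}}{d^2\kappa}\Bigr)dr
\le C\Bigl(x^{k-1}+\frac1\kappa\Bigr)\Bigl(\mathcal I+\frac x{d^2}\Bigr).
$$

In each case, the factors depending on $x$ are integrable against $e^{-c\kappa x^k}$. Since $\mathcal I\ge cd^{-2}$, expression (D2) is at most $C\mathcal I$. Hence $\mathsf H^2\le C\mathcal I$.

**Testing all gadgets.** With random activation, the squared Hellinger distance for one gadget in one cascade is at most $\eta:=(p/c_1)\mathsf H^2$. Thus $\eta\le\min(1/2,Cp\mathcal I)$.

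Give the $n_0$ unknown bits independent uniform priors. By the inequality $\int\min(dP,dP')\ge\frac12(\int\sqrt{dP\,dP'})^2$, the Bayes error for one bit from $m$ cascades is at least

$$
\tfrac14(1-\eta)^{2m}\ge\tfrac14e^{-4m\eta}.
$$

The gadgets are independent, so no estimator recovers all bits with probability above $\exp(-\frac14n_0e^{-4m\eta})$. Success with probability $2/3$ requires $4m\eta\ge\log(n_0/2)$. For $n\ge20d$ we have $n_0\ge n/(3d)$, and therefore $\log(n_0/2)\ge c\log(n/d)$. By (4), $m\ge c\,p^{-1}R_k(d)\log(n/d)$. ∎
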